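# Constant Adjustments after an Experiment: Exact Conditions for Bayes Optimality in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** After an experiment, a firm decides whether to roll out an intervention and how to operate if it does. The PATRO rule of He, Yang and Zhang (2026) adds a data-independent constant to the posterior mean for each decision, and they give two sufficient conditions for it to be Bayes optimal. We give a necessary and sufficient condition. We work in their Gaussian model, with concave $C^4$ payoffs that satisfy growth and monotonicity conditions. PATRO is Bayes optimal at every sample size and rollout cost exactly when a single explicit reflection links the marginal costs of under- and over-estimation at every level of the estimate. For payoffs analytic in the estimate, optimality on a set of sample sizes with $\sum 1/n=\infty$ forces optimality at all sample sizes, and this criterion is sharp. We also find the exact coefficient of $1/n$ in the regret gap to the Bayes rule. Under further smoothness and analyticity conditions, the gap is either identically zero or asymptotic to $Cn^{1-2q}$ with $C>0$ and $q$ a positive integer. Every $q$ occurs.

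## 1 Introduction

A small experiment leaves a firm uncertain about the effect of an intervention. The uncertainty matters twice: for the rollout decision, and for the inventory, capacity or price chosen afterwards. Predict-Then-Optimize (PTO) uses the posterior mean for both decisions. He, Yang and Zhang (2026), henceforth HYZ, propose Predict-Adjust-Then-Rollout-Optimize (PATRO), which shifts the posterior mean by two constants fixed before the data arrive.

Their Theorem 2 shows that this rule can match the unrestricted Bayes rule. It assumes that every Bayes action is an oracle action for some value of the effect. It also assumes one of two conditions:

- (a) the best estimate to plug in is the mean plus a fixed constant under every square-integrable belief;
- (b) the payoff is a function of the effect plus a function of the estimation error.

The theorem has no converse, and it does not measure the loss when these conditions fail. Two cases show what is missing.

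1. A restaurant chain chooses capacity after testing a faster service technology. In HYZ's model of this problem neither (a) nor (b) holds, and they report a small numerical gap. We show that the gap is exactly zero.
2. A retailer chooses inventory after testing a demand intervention. Each store satisfies (b). If two store types have different critical ratios, however, PATRO is suboptimal at every sample size.

We obtain three results under the regularity conditions of Assumption 1.

First, we characterize the payoffs for which PATRO is Bayes optimal at all sample sizes and rollout costs (Theorem 1). Each level of the estimate has a marginal payoff curve, and these curves must all obey the same reflection identity. Decisions may be vectors, and Bayes actions are not assumed to be oracle actions.

Second, optimality is rigid across sample sizes. For payoffs analytic in the estimate, it holds either for all $n$ or only on a set with $\sum1/n<\infty$. Every set of the latter kind occurs (Proposition 2).

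Third, we determine the gap when the oracle payoff crosses break-even with positive slope (Theorem 2). Its $1/n$ coefficient is the residual of a one-parameter least-squares problem. For smooth payoffs, the gap decays at an odd integer power of $1/n$ or faster than every power. If the payoff is also analytic in the estimate and the error, the second case means that the gap is zero.

Section 2 reviews related work and Section 3 sets up the model. Section 4 introduces reflections, and Section 5 states the main theorems. Section 6 works out examples and Section 7 concludes. Proofs are in the Appendix.

## 2 Literature Review

The paper draws on work about adjusted plug-in decisions and on work about Gaussian smoothing.

### 2.1 Plug-in Decisions and Their Adjustment

HYZ is the closest work, and the model and the PATRO rule are theirs. Their Propositions 1–3 study the leading terms of the adjustments and the gain over PTO. Their Corollary 4 uses a constant ratio of derivatives to decouple the two adjustments. That ratio reappears in our $1/n$ coefficient.

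Albert, Biggs, Chen and Wang (2025) obtain second-order gains over PTO from multiplicative adjustments, under a different derivative-ratio condition. Lam and Wang (2026) show that a broad class of perturbations gives at most second-order gains without side information. Liyanage and Shanthikumar (2005) use scale invariance to find an optimal correction in an inventory problem. We differ from these papers in giving necessary conditions and matching lower bounds relative to the Bayes rule.

### 2.2 Loss Functions and Gaussian Smoothing

HYZ's two conditions have classical counterparts. Losses that elicit the mean are of Bregman type (Savage, 1971). When the loss depends only on the error, the best Gaussian forecast is the mean plus a constant (Granger, 1969; Christoffersen and Diebold, 1997). For LINEX loss that constant is proportional to the variance (Zellner, 1986). Barnes, Dytso, Liu and Poor (2023) ask a dual question: they fix the loss and characterize the priors with linear Bayes estimators.

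Our problem asks when a family of solutions of the heat equation shares a zero curve. Allen and Kon (2014) study when such zeros determine a decaying function. Our reflection is a form of the method of images for curved boundaries (Lerche, 1986). The condition $\sum1/n=\infty$ enters through the usual complex-analytic proof of the Müntz–Szász theorem. Lemma 3 adapts the optimal-truncation idea behind the Watson–Nevanlinna theorem (Sokal, 1980).

## 3 The Model

### 3.1 The Posterior

The effect $\tau$ has prior $N(m_0,v_0)$, with density $f$. In HYZ's experiment with $n$ units, the posterior is $N(M,v_n)$, where
$$\lambda_n:=1/v_n=1/v_0+\beta n,\qquad M\sim N(m_0,v_0-v_n).$$
The constant $\beta>0$ depends on the noise variance and the allocation ratio. We let $n$ range over $\mathbb N=\{1,2,\dots\}$ and write $f_n$ for the density of $M$. Throughout, $Z$ is standard normal, and *exponential growth* means a bound $Ce^{C|t|}$.

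### 3.2 Decisions and Regret

Not rolling out pays $0$. Rolling out with operational decision $u\in\mathcal U\subseteq\mathbb R^d$ pays $n[G(u\mid\tau)-c]$, where $c\in\mathbb R$ is the rollout cost per unit and $G$ does not depend on $n$. The coordinates of $u$ may be different instruments or the decisions of different types of unit.

Let $u^\#(\tau)$ maximize $G(\cdot\mid\tau)$, and put
$$g(x)=G(u^\#(x)\mid x),\qquad H(x)=-\nabla_u^2G(u^\#(x)\mid x),\qquad \psi_x(t)=\nabla_uG(u^\#(x)\mid x+t).$$
We call $\psi_x$ the **marginal payoff curve** at $x$. It is the marginal payoff when the firm plans for effect $x$ and the true effect is $x+t$. The posterior payoff and its optimal value are
$$V_n(u,m)=\mathbb E\,G(u\mid m+\sqrt{v_n}Z),\qquad W_n(m)=\sup_{u\in\mathcal U}V_n(u,m).$$

**Assumption 1.**

- **(i) Concavity.** $\mathcal U$ is open and convex, and $G$ is $C^4$ and concave in $u$. The maximizer $u^\#(x)$ exists for every $x$, and $H(x)$ is positive definite.
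- **(ii) Exponential bounds.** There is $C$ such that, with $\rho(x)=e^{-C(1+|x|)}$, we have $H(x)\succeq\rho(x)I$ and the ball of radius $\rho(x)$ about $u^\#(x)$ lies in $\mathcal U$. For $u$ in that ball, $G(u\mid\tau)$ and its partial derivatives up to order four are bounded in absolute value by $e^{C(1+|x|+|\tau|)}$.
- **(iii) One responsive coordinate.** For every $x$, the first coordinates satisfy $(u_1^\#)'(x)>0$, $\psi_{x,1}'(0)>0$, and $t\psi_{x,1}(t)>0$ for $t\ne0$.
- **(iv) Monotone posterior value.** Each $W_n$ is nondecreasing.

*Remarks.* Assumption 1 is in force throughout. If $d=1$, or if $u_1$ enters $G$ through a separate summand, (iii) reduces to $(u_1^\#)'>0$. Condition (iv) holds if $G$ is nondecreasing in $\tau$. It also follows from HYZ's Assumption 2(v) together with their requirement on Bayes actions. Our assumptions and theirs are not nested. We ask for a fourth derivative, concavity in $u$ with the bounds in (ii), and (iii). We allow exponential growth and drop their requirement on Bayes actions.

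We have
$$V_n(u^\#(m),m)\le W_n(m)\le\mathbb E\,g(m+\sqrt{v_n}Z).\tag{1}$$
Hence $W_n\to g$ pointwise, and $g$ is nondecreasing. The oracle rolls out on the open interval $I_c=\{x:g(x)>c\}$. The Bayes rule rolls out above the cutoff $m_n(c)=\inf\{m:W_n(m)>c\}$.

A **PATRO rule** $(\delta^r,\delta^o)$ rolls out when $M+\delta^r>0$ and then chooses $u^\#(M+\delta^o)$. We absorb the oracle's break-even point into $\delta^r$ and allow $\delta^r=\pm\infty$. The rule's prior expected regret exceeds that of the Bayes rule by
$$\Delta_n(\delta^r,\delta^o)=n\,\mathbb E\Big[(W_n(M)-c)^+-\mathbb I\{M+\delta^r>0\}\big(V_n(u^\#(M+\delta^o),M)-c\big)\Big].\tag{2}$$
Let $\Delta_n^*$ be the infimum of (2) over PATRO rules. Let $\mathcal N_c$ be the set of $n$ at which some PATRO rule is Bayes optimal, that is, makes (2) zero. Finally, define
$$\Psi(x,\delta,v)=\mathbb E\,\psi_x(-\delta+\sqrt vZ).$$

**Lemma 1.** *We have $n\in\mathcal N_c$ if and only if some $\delta$ satisfies $\Psi(m+\delta,\delta,v_n)=0$ for all $m>m_n(c)$. In that case $(-m_n(c),\delta)$ is Bayes optimal.*

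## 4 Reflections of Marginal Payoffs

For $\sigma>0$, let $L_\sigma$ be the space of real functions $k$ on $(0,\infty)$ with
$$\|k\|_\sigma=\int_0^\infty|k(s)|e^{-\sigma s}\,ds<\infty .$$
This is a Banach algebra under convolution. Write $\hat k$ for the Laplace transform and $k^{*j}$ for convolution powers. For $t\in\mathbb R$ set
$$K_t=\sum_{j\ge1}\frac{(-t)^j}{j!}\,k^{*j}.$$

**Definition 1 (Reflection).** A *reflection* is a pair $(\kappa,k)$ with $\kappa\in\mathbb R$ and $k\in L_\sigma$ for some $\sigma$. A function $\psi$ *obeys* it if, for almost every $r>0$,
$$e^{-\kappa r}\psi(r)+e^{\kappa r}\psi(-r)+r\int_{-r}^re^{-\kappa t}\psi(t)\,K_t\Big(\frac{r^2-t^2}2\Big)\,dt=0.\tag{3}$$
The payoff $G$ is *reflective on $I$* if one reflection is obeyed by every coordinate of every $\psi_x$ with $x\in I$.

The reflection $(0,0)$ says that $\psi$ is odd. The reflection $(\kappa,0)$ says that $\psi(-r)=-e^{-2\kappa r}\psi(r)$. The definition involves neither the prior nor the sample size.

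**Proposition 1 (Properties of reflections).**

1. *Let $k\in L_\sigma$, and let $\psi$ be continuous with exponential growth. If $\psi$ obeys $(\kappa,k)$, then for all $0<v\le1/\sigma$,*
$$\mathbb E\,\psi(-\delta(v)+\sqrt vZ)=0,\qquad\text{where }\ \delta(v)=v\big(\kappa+\hat k(1/v)\big).\tag{4}$$
*Conversely, if (4) holds at $v=v_n$ for a set of $n$ with $\sum1/n=\infty$, then $\psi$ obeys $(\kappa,k)$.*
2. *Let $\psi$ be scalar and $C^3$, with $\psi,\dots,\psi'''$ of exponential growth, $\psi'(0)>0$, and $t\psi(t)>0$ for $t\neq0$. Then $\psi$ obeys exactly one reflection, and $\kappa=\psi''(0)/(2\psi'(0))$. For every $v>0$, the equation $\mathbb E\psi(-\delta+\sqrt vZ)=0$ has exactly one root $\delta$, and this root is real-analytic in $v$.*
3. *Fix a reflection and $R>0$. Every integrable $\psi$ on $(0,R)$ has exactly one integrable extension to $(-R,R)$ that satisfies (3) for almost every $r<R$.*

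**Interpretation.** By part 3, a reflection is a linear rule that converts the marginal cost of underestimating by up to $R$ into the marginal cost of overestimating by up to $R$. By part 2, the single curve $\psi_{x_0,1}$ determines such a rule, and the proof computes it by a contraction. Reflectivity asks that all the other curves follow the same rule.

## 5 Benchmarking PATRO against the Bayes Rule

### 5.1 Exact Equivalence

Call $G$ *analytic in the estimate* if $x\mapsto\Psi(x,\delta,v)$ is real-analytic for every $\delta$ and every $v>0$.

**Theorem 1 (Characterization of Bayes equivalence).** *Suppose Assumption 1 holds.*

1. ***Equivalence.*** *PATRO is Bayes optimal for every $n$ and every $c\in\mathbb R$ if and only if $G$ is reflective on $\mathbb R$.*

*Now fix $c<\sup g$.*

2. ***Necessity at one cost.*** *If $\sum_{n\in\mathcal N_c}1/n=\infty$, then $G$ is reflective on $I_c$.*
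3. ***Sufficiency above that cost.*** *If $G$ is reflective on $I_c$ and $c'>c$, then $\mathcal N_{c'}$ contains all large $n$. An optimal operational adjustment is $\delta^o=v_n(\kappa+\hat k(\lambda_n))$.*
4. ***Dichotomy.*** *Suppose $G$ is analytic in the estimate. If $G$ is reflective on $\mathbb R$, then $\mathcal N_c=\mathbb N$. Otherwise $\sum_{n\in\mathcal N_c}1/n<\infty$.*

To see where HYZ's conditions fit, take $d=1$. Their surrogate net reward is $\Pi(x\mid\tau)=nG(u^\#(x)\mid\tau)$, so
$$\Pi^{(1,0)}(x\mid x+t)=n\,(u^\#)'(x)\,\psi_x(t).$$
Under (a), point-mass beliefs force the constant to be zero. Beliefs with equal mass at $x\pm t$ then force $\psi_x$ to be odd. Under (b), all the curves are multiples of one curve, so Proposition 1(2) makes $G$ reflective. The same argument covers $\Pi(x\mid\tau)=h(\tau)+e^{a\tau}\varphi(x-\tau)$ for every $a$.

The reflective class is larger still. Appendix E constructs reflective payoffs from a free function of two variables.

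### 5.2 The Size of the Gap

In this subsection we use HYZ's normalization $c=0$, $g(0)=0$, and we assume $g'(0)>0$. Put
$$A(x)=\psi_x'(0),\qquad B(x)=\tfrac12\psi_x''(0),\qquad |z|_x^2=z^\top H(x)^{-1}z.$$
For a function $b:\mathbb R\to\mathbb R^d$, define
$$Q_b(\kappa)=\int_0^\infty|b(x)-\kappa A(x)|_x^2\,f(x)\,dx .$$

Call $G$ *smooth* if it is $C^\infty$ and each partial derivative at $(u^\#(x),\tau)$ is bounded by $e^{C(1+|x|+|\tau|)}$, with $C$ depending on the derivative. Call $G$ *analytic in the error* if each $\psi_x$ extends holomorphically, with exponential growth, to a horizontal strip around $\mathbb R$.

The **order** $q\in\mathbb N\cup\{\infty\}$ of a smooth payoff is the supremum of the integers $j$ for which some polynomial $P$ with $P(0)=0$ satisfies
$$\Psi(x,P(v),v)=O(v^j)\quad\text{as }v\downarrow0,\text{ for every }x>0.$$
If $q<\infty$, choose $P$ attaining $j=q$, and let $b_q(x)$ be the Taylor coefficient of $v^q$ in $\Psi(x,P(v),v)$.

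**Theorem 2 (Exact asymptotic gap).** *Suppose Assumption 1 holds, $c=g(0)=0$ and $g'(0)>0$.*

1. *As $n\to\infty$, the gaps of PATRO and PTO are*
$$\Delta_n^*=\frac{\min_\kappa Q_B(\kappa)+o(1)}{2\beta^2n},\qquad \Delta_n(0,0)=\frac{Q_B(0)+T+o(1)}{2\beta^2n},$$
*where $T=f(0)\,G_{\tau\tau}(u^\#(0)\mid0)^2/(4g'(0))$.*
2. *Let $G$ be smooth of order $q$. If $q<\infty$, then $\min_\kappa Q_{b_q}(\kappa)>0$ and*
$$\Delta_n^*\sim\frac{\min_\kappa Q_{b_q}(\kappa)}{2\beta^{2q}}\;n^{1-2q}.$$
*If $q=\infty$, then $\Delta_n^*=O(n^{-j})$ for every $j$.*
3. *Let $G$ be smooth and analytic in both the estimate and the error. Then $q=\infty$ if and only if $G$ is reflective on $\mathbb R$. Hence either PATRO is Bayes optimal for every $n$, or its gap follows the power law in part 2.*

For $d=1$, the $1/n$ term of PATRO's gap vanishes exactly when
$$\frac{B(x)}{A(x)}=-\frac{\Pi^{(1,2)}(x\mid x)}{2\,\Pi^{(2,0)}(x\mid x)}$$
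is constant on $x>0$. Otherwise PATRO and PTO trail the Bayes rule at the same rate.

**Proposition 2 (Sharpness).** *Consider payoffs with $d=1$ and $g(\tau)=\tau$ that satisfy Assumption 1, are smooth, and are analytic in the estimate.*

1. *For every $N\subset\mathbb N$ with $\sum_{n\in N}1/n<\infty$, some such payoff has $\mathcal N_c=N$ for every $c$.*
2. *For every $q\in\mathbb N$, some such payoff is also analytic in the error and has order $q$.*

## 6 Examples

### 6.1 Service Capacity

After rescaling capacity, HYZ's service model is $G(u\mid\tau)=C_0(2ue^\tau-u^2-1)$ on $u>0$. Then $u^\#(x)=e^x$ and $\psi_x(t)=2C_0e^x(e^t-1)$. These curves are not odd, so (a) fails. The derivative $\Pi^{(1,0)}(x\mid x+t)$ depends on $x$, so (b) fails.

However, $e^{-t/2}(e^t-1)$ is odd, so every curve obeys the reflection $(\tfrac12,0)$. Since $W_n(m)=C_0(e^{2m+v_n}-1)$, the rule
$$\delta^r=\delta^o=v_n/2$$
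is Bayes optimal at $c=0$ for every $n$. The small gap that HYZ report numerically is therefore zero. They also obtain a negative operational adjustment, from $\Pi^{(1,2)}(\tau\mid\tau)=-2nC_0e^{2\tau}$. Direct differentiation gives $+2nC_0e^{2\tau}$.

### 6.2 Inventory with Several Store Types

Let demand be $N(\mu+\tau,\sigma_\varepsilon^2)$. Store type $j$ has share $w_j>0$ and underage and overage costs $c_u^j,c_o^j>0$. Put $s_j=c_u^j+c_o^j$ and $z_j=\Phi^{-1}(c_u^j/s_j)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. For HYZ's newsvendor payoff, $W_n$ is affine and increasing, and
$$\psi_{x,j}(t)=w_js_j\big[\Phi(z_j)-\Phi(z_j-t/\sigma_\varepsilon)\big].$$

The $j$th coordinate of $\Psi$ vanishes only at $\delta=z_j(\sqrt{\sigma_\varepsilon^2+v}-\sigma_\varepsilon)$. So at any given $n$, PATRO is Bayes optimal exactly when all critical ratios agree.

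The matrix $H$ is diagonal with entries $H_j=w_js_j\phi(z_j)/\sigma_\varepsilon$. Also $A_j=H_j$ and $B_j=H_jz_j/(2\sigma_\varepsilon)$. Theorem 2 gives
$$n\Delta_n^*\to\frac{\mathbb P(\tau>0)}{8\beta^2\sigma_\varepsilon^2}\sum_jH_j(z_j-\bar z)^2,\qquad \bar z=\frac{\sum_jH_jz_j}{\sum_jH_j}.$$

### 6.3 A Problem Where Adjustment Gives No Leading-Order Gain

Let $G(u\mid\tau)=\tau+e^\tau-1-\frac12(u-\varphi(\tau))^2$ with $\varphi'=\sqrt{1+\epsilon h}$. Here $h\neq0$ is smooth, compactly supported in $(0,\infty)$, and satisfies $\int h'f=0$. Assumption 1 holds for small $\epsilon>0$, because $W_n'\ge1-v_0\|\varphi'\|_\infty\|\varphi''\|_\infty$.

We have $H=1$, $A=\varphi'$ and $B=\varphi''/2$. Thus $\int_0^\infty ABf=0$, $T=0$ and $Q_B(0)>0$. It follows that $\Delta_n^*/\Delta_n(0,0)\to1$. The best PATRO rule closes a vanishing fraction of PTO's gap.

## 7 Conclusion

In the Gaussian model under Assumption 1, constant adjustments are Bayes optimal at all sample sizes and costs exactly when the marginal payoff curves share a reflection. Theorem 2 measures the loss otherwise. Its leading coefficient comes from variation in the desired shift, either across effect sizes or across units.

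The proofs rely on a scalar effect and on a posterior variance that does not depend on the data. Vector effects and unknown noise variance remain open.

## Appendix

Constants $C$ may change from line to line. We use two classical facts (Garnett, 1981, Chapter II). Let $h\not\equiv0$ be bounded and holomorphic on $\operatorname{Re}\lambda>\sigma$.

- **(F1)** The reciprocals of its real zeros in $[\sigma+1,\infty)$ have a finite sum.
- **(F2)** For $\sigma'>\sigma$, $\int\log|h(\sigma'+iy)|\,(1+y^2)^{-1}dy>-\infty$.

### A. Proof of Lemma 1

The integrand in (2) is nonnegative and $f_n>0$. So a rule is Bayes optimal exactly when the integrand vanishes for almost every $m$.

For $m>m_n(c)$ we have $W_n(m)>c$. The integrand then vanishes exactly when the rule rolls out and $u^\#(m+\delta^o)$ maximizes $V_n(\cdot,m)$. By concavity and Assumption 1(ii), the latter is equivalent to
$$\nabla_uV_n(u^\#(m+\delta^o),m)=\Psi(m+\delta^o,\delta^o,v_n)=0.$$
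Continuity extends this from almost every $m>m_n(c)$ to every such $m$.

For $m<m_n(c)$, the integrand vanishes if the rule does not roll out. Taking $\delta^r=-m_n(c)$ therefore gives the converse. ∎

### B. Proof of Proposition 1

Put
$$F(\lambda,\theta)=\int_{\mathbb R}\psi(t)e^{-\lambda t^2/2-\theta t}\,dt.$$
Then $\mathbb E\psi(-\delta+\sqrt vZ)$ is a positive multiple of $F(1/v,\delta/v)$.

**Part 1.** For $\operatorname{Re}\lambda\ge\sigma$ we have $e^{-t\hat k(\lambda)}=1+\hat K_t(\lambda)$, and $\|K_t\|_\sigma\le e^{|t|\|k\|_\sigma}$. Let $D(s)$ be the left side of (3) divided by $r$, evaluated at $r=\sqrt{2s}$. The integral $\int|\psi(t)|e^{-\kappa t-\sigma t^2/2+|t|\|k\|_\sigma}dt$ is finite. Fubini's theorem therefore gives $\|D\|_\sigma<\infty$ and
$$F(\lambda,\kappa+\hat k(\lambda))=\int e^{-\kappa t}\psi(t)e^{-\lambda t^2/2}\big(1+\hat K_t(\lambda)\big)\,dt=\hat D(\lambda).$$
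Thus (3) implies (4).

Conversely, $\hat D$ is bounded and holomorphic on $\operatorname{Re}\lambda>\sigma$. Suppose it vanishes at $\lambda_n=1/v_0+\beta n$ on a set with $\sum1/n=\infty$. Then $\hat D\equiv0$ by (F1), so $D=0$ almost everywhere.

**Part 2.** For real $\lambda>0$,
$$\partial_\theta F=-\int t\psi(t)e^{-\lambda t^2/2-\theta t}\,dt<0,$$
and $F\to\mp\infty$ as $\theta\to\pm\infty$. So $F(\lambda,\cdot)$ has a unique root $\theta(\lambda)$, which is real-analytic by the implicit function theorem. By part 1, any reflection obeyed by $\psi$ satisfies $\kappa+\hat k(\lambda)=\theta(\lambda)$ for large $\lambda$. Since $\hat k(\lambda)\to0$ as $\lambda\to\infty$, this determines $\kappa$ and $k$.

For existence we first write Gaussian expectations as Laplace transforms. For $t>0$, the formula of Craig (1991) and the substitution $s=t^2/(2\sin^2\alpha)$ give
$$\mathbb P(Z>t\sqrt\lambda)=\frac1\pi\int_0^{\pi/2}e^{-\lambda t^2/(2\sin^2\alpha)}d\alpha=\int_{t^2/2}^\infty\frac{t\,e^{-\lambda s}}{2\pi s\sqrt{2s-t^2}}\,ds.$$
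If $h\in C^1$ and $h'$ has exponential growth, then
$$\mathbb Eh(Z/\sqrt\lambda)=h(0)+\int_0^\infty[h'(t)-h'(-t)]\,\mathbb P(Z>t\sqrt\lambda)\,dt.$$
Define
$$Sh(s)=\int_0^{\sqrt{2s}}\frac{t\,[h'(t)-h'(-t)]}{2\pi s\sqrt{2s-t^2}}\,dt .$$
By Fubini's theorem,
$$\mathbb Eh(Z/\sqrt\lambda)=h(0)+\widehat{Sh}(\lambda),\qquad\|Sh\|_\sigma\le\int_{\mathbb R}|h'(t)|\,\mathbb P(Z>|t|\sqrt\sigma)\,dt.\tag{5}$$

Normalize $\psi'(0)=1$. Put $\kappa=\psi''(0)/2$ and $p(t)=e^{-\kappa t}\psi(t)/t$. Then $p\in C^2$, the functions $p,p',p''$ have exponential growth, $p(0)=1$, and $p'(0)=0$. For $j\ge0$ let
$$p_j=\big((-t)^jp(t)/j!\big)',\qquad a_j=Sp_j.$$
We have $p_1(0)=-1$, $p_j(0)=0$ for $j\ne1$, and $\sum_j(j+1)|p_j'(t)|\le Ce^{C|t|}$. Integration by parts and (5) give
$$F(\lambda,\kappa+\eta)=\frac1\lambda\int\big(p(t)e^{-\eta t}\big)'e^{-\lambda t^2/2}dt=\frac{\sqrt{2\pi}}{\lambda^{3/2}}\Big(-\eta+\sum_{j\ge0}\hat a_j(\lambda)\,\eta^j\Big).\tag{6}$$

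By (5) and dominated convergence, $\sum_j(j+1)\|a_j\|_\sigma\le\frac12$ for large $\sigma$. The map
$$k\mapsto a_0+\sum_{j\ge1}a_j*k^{*j}$$
then sends the closed unit ball of $L_\sigma$ into itself, with Lipschitz constant at most $\frac12$. By (6), its fixed point satisfies $F(\lambda,\kappa+\hat k(\lambda))=0$ for all $\lambda\ge\sigma$. Part 1 shows that $\psi$ obeys $(\kappa,k)$.

**Part 3.** Put $\omega(s)=e^{\kappa r}\psi(-r)/r$ with $r=\sqrt{2s}$. Then $\omega$ is integrable on $(0,R^2/2)$ exactly when $\psi$ is integrable on $(-R,0)$. Equation (3) becomes
$$\omega(s)+\int_0^s\omega(s')\,K_{-\sqrt{2s'}}(s-s')\,ds'=\omega_0(s),$$
where $\omega_0$ is integrable and depends only on the values of $\psi$ on $(0,R)$.

On $L^1((0,R^2/2),e^{-\sigma s}ds)$, the integral operator has norm at most $e^{R\|k\|_\sigma}-1$. This is below $1$ for large $\sigma$, so the Neumann series gives a unique solution. ∎

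### C. Proof of Theorem 1

**Part 2.** For $n\in\mathcal N_c$ let $\delta_n$ be as in Lemma 1. Limits below are taken along $\mathcal N_c$. Since $I_c$ is open and $W_n\to g$, every $x\in I_c$ satisfies
$$\limsup m_n(c)<x.\tag{7}$$

We first show that $\delta_n\to0$. Fix $x_0\in I_c$. By (7), $u^\#(x_0+\delta_n)$ maximizes $V_n(\cdot,x_0)$ for large $n$. These concave functions converge to $G(\cdot\mid x_0)$ uniformly near its strict maximizer $u^\#(x_0)$. Hence $u^\#(x_0+\delta_n)\to u^\#(x_0)$. Since $u_1^\#$ is strictly increasing, $\delta_n\to0$.

Now let $x\in I_c$. By (7), $x-\delta_n>m_n(c)$ for large $n$. Lemma 1 gives
$$\Psi(x,\delta_n,v_n)=0\quad\text{for all large }n\in\mathcal N_c.\tag{8}$$

Let $(\kappa,k)$ be the reflection of $\psi_{x_0,1}$ from Proposition 1(2). By (8) at $x_0$ and uniqueness of the root, $\delta_n=v_n(\kappa+\hat k(\lambda_n))$ for large $n\in\mathcal N_c$. By (8) and Proposition 1(1), every $\psi_x$ with $x\in I_c$ obeys $(\kappa,k)$.

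**Part 3.** Put $\delta_n=v_n(\kappa+\hat k(\lambda_n))$, which tends to $0$. By Proposition 1(1), $\Psi(x,\delta_n,v_n)=0$ for all $x\in I_c$ once $\lambda_n\ge\sigma$. If $I_c=\mathbb R$, Lemma 1 applies at once.

Otherwise $I_c=(a,\infty)$ with $g(a)=c$. Choose $\eta>0$ with $g(a+\eta)<c'$. For large $n$ we have $m_n(c')\ge a+\eta$ and $|\delta_n|<\eta$. Then $m+\delta_n\in I_c$ for every $m>m_n(c')$, and Lemma 1 applies.

**Part 1.** Suppose $\mathcal N_c=\mathbb N$ for all $c$. By part 2, $G$ is reflective on each nonempty $I_c$. These intervals are nested and cover $\mathbb R$. Their reflections agree by Proposition 1(2), so $G$ is reflective on $\mathbb R$.

Conversely, suppose $G$ is reflective on $\mathbb R$. Let $\delta(v)$, $v>0$, be the analytic root for $\psi_{0,1}$ from Proposition 1(2). For each $x$, the function $v\mapsto\Psi(x,\delta(v),v)$ is real-analytic on $(0,\infty)$. It vanishes for small $v$ by Proposition 1(1), so it vanishes for all $v$. Lemma 1 now applies for every $n$ and $c$.

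**Part 4.** The first claim follows from part 1. For the second, suppose the sum diverges. By part 2 and (4), for each $v\le1/\sigma$ the function $x\mapsto\Psi(x,\delta(v),v)$ vanishes on $I_c$. It is analytic, so it vanishes on $\mathbb R$. By Proposition 1(1), $G$ is reflective on $\mathbb R$. ∎

### D. Proof of Theorem 2

Write $v=v_n$, $m_n=m_n(0)$, $L=(\log(1/v))^{2/3}$, and
$$\ell(m,\delta)=W_n(m)-V_n(u^\#(m+\delta),m).$$
The symbol $\tilde O(v^a)$ denotes a quantity bounded by $v^ae^{C(1+|m|)}$. On $|m|\le L$ such a quantity is at most $v^{a-o(1)}$.

Implicit differentiation gives $(u^\#)'=H^{-1}A$. So $(u^\#)'$, $A$, $B$, $A'$ and $B'$ have exponential growth. Taylor's formula gives, uniformly for bounded $\kappa$,
$$\Psi(m+\kappa v,\kappa v,v)=v\,[B(m)-\kappa A(m)]+\tilde O(v^{3/2}).\tag{9}$$

**The posterior loss.** Let $|m|\le L$ and let $n$ be large. On the ball $|u-u^\#(m)|\le v^{1/4}$, Assumption 1(ii) gives
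$$-\nabla_u^2V_n(u,m)=H(m)+\tilde O(v^{1/4}).$$
This matrix lies between $(1-o(1))H(m)$ and $(1+o(1))H(m)$, uniformly. By (9), the gradient at the center is $\tilde O(v)$. So $V_n(\cdot,m)$ has a maximizer $u^*(m)$ within $\tilde O(v)$ of the center, and it is global by concavity.

If $\delta=O(v)$, then $u^\#(m+\delta)$ also lies in the ball. Expanding $V_n$ and its gradient about $u^*(m)$ yields
$$\ell(m,\delta)=\big(\tfrac12+o(1)\big)\,|\Psi(m+\delta,\delta,v)|_m^2,\tag{10}$$
uniformly for $|m|\le L$ and $\delta/v$ bounded.

For $m$ in a fixed compact set, the Hessian bound and concavity along rays from $u^*(m)$ also give
$$W_n(m)-V_n(u,m)\ge C^{-1}\min\{|u-u^*(m)|^2,\,v^{1/2}\}\qquad\text{for all }u\in\mathcal U.\tag{11}$$

By (1), $\ell(m,\delta)=\tilde O(1)$ for $|\delta|\le1$. Hence $\int_{|m|>L}\ell f_n$ is smaller than every power of $v$.

**The cutoff.** For $|m|\le1$, (9) and (10) give $\ell(m,0)=O(v^2)$. Put $\gamma=G_{\tau\tau}(u^\#(0)\mid0)$. Expanding $V_n(u^\#(m),m)$ and using the monotonicity of $W_n$, we get
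$$W_n(m)=g'(0)\,m+\tfrac12\gamma v+O(m^2+v^2),\qquad m_n=-\frac{\gamma v}{2g'(0)}+O(v^2).\tag{12}$$

**Lemma 2.** *Let $j\ge1$, let $P$ be a polynomial with $P(0)=0$, and let $b$ be continuous with exponential growth. Suppose that for $\delta=P(v)+\kappa v^j$,*
$$\Psi(m+\delta,\delta,v)=v^j[b(m)-\kappa A(m)]+\tilde O(v^{j+1/2}),\tag{13}$$
*uniformly for $m\ge m_n$ and bounded $\kappa$. Then $\Delta_n^*=\frac12nv^{2j}\big(\min_\kappa Q_b(\kappa)+o(1)\big)$.*

*Proof.* The minimum exists because $A_1>0$.

For the upper bound, use the rule $(-m_n,P(v)+\kappa v^j)$. Its gap is $n\int_{m_n}^\infty\ell f_n$. By (10), (13), the tail bound and dominated convergence, this equals $\frac12nv^{2j}(Q_b(\kappa)+o(1))$.

For the lower bound, take rules $(\delta_n^r,\delta_n)$ with gap $\Delta_n^*+o(nv^{2j})$. By the upper bound, this gap is $O(nv^{2j})$. Let $J\subset(0,\infty)$ be a compact interval of positive length. Whether or not the rule rolls out at $m\in J$, the integrand in (2) is at least $\min\{W_n(m),\ell(m,\delta_n)\}$.

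For large $n$, both $W_n$ and $f_n$ are bounded below on $J$ by a positive constant. So some $x_n\in J$ has $\ell(x_n,\delta_n)=O(v^{2j})$. Also $\ell(x_n,P(v))=O(v^{2j})$, by (10) and (13). Applying (11) to both actions gives
$$|u_1^\#(x_n+\delta_n)-u_1^\#(x_n+P(v))|=O(v^j).$$
Since $(u_1^\#)'$ is positive and continuous, $\kappa_n=(\delta_n-P(v))/v^j$ is bounded.

Pass to a subsequence along which $\Delta_n^*/(nv^{2j})$ tends to its lower limit and $\kappa_n\to\kappa$. On every compact $J\subset(0,\infty)$, (10) and (13) show that $\ell(m,\delta_n)/v^{2j}\to\frac12|b(m)-\kappa A(m)|_m^2$ uniformly. The lower limit is therefore at least $\frac12\int_J|b-\kappa A|_m^2f$. Let $J$ increase to $(0,\infty)$. ∎

**Part 1.** By (9), Lemma 2 applies with $j=1$, $P=0$ and $b=B$. Since $v\sim1/(\beta n)$, this gives the formula for $\Delta_n^*$. For PTO,
$$\frac{\Delta_n(0,0)}n=\int_0^\infty\ell(m,0)f_n(m)\,dm+\int_{m_n}^0W_n(m)f_n(m)\,dm,$$
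where the second integral is oriented. The first term is $\frac12v^2(Q_B(0)+o(1))$, by (9) and (10). The second is $v^2f(0)\gamma^2/(8g'(0))+o(v^2)$, by (12).

**Part 2.** For smooth $G$ we have $\partial_v\Psi=\frac12\partial_\delta^2\Psi$. So $\Psi$ is $C^\infty$ up to $v=0$. For $|\delta|,v\le1$, each of its derivatives has exponential growth in $x$.

Let $P$ attain the exponent $j$ in the definition of the order. Then
$$\Psi(x,P(v),v)=\sum_{i\le j}b_i(x)v^i+O(v^{j+1}e^{C|x|}),$$
with smooth coefficients $b_i$. For $i<j$, the coefficient $b_i$ vanishes on $(0,\infty)$, so it vanishes to infinite order at $0$. These terms are therefore smaller than every power of $v$ on $x\ge-Cv$. By (12), this range contains $x=m+\delta$ whenever $m\ge m_n$ and $\delta=O(v)$.

For such $\delta$ we also have $\partial_\delta\Psi=-A(x)+O(ve^{C|x|})$. Hence (13) holds with $b=b_j$.

If $q=\infty$, apply Lemma 2 for every $j$. If $q<\infty$, apply it with $j=q$. Were $Q_{b_q}(\kappa)=0$ for some $\kappa$, we would have $b_q=\kappa A$ on $(0,\infty)$. The polynomial $P+\kappa v^q$ would then attain the exponent $q+1$, which is impossible.

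**Part 3** rests on the following lemma.

**Lemma 3.** *Let $\psi^\circ$ satisfy the hypotheses of Proposition 1(2), with reflection $(\kappa,k)$ and shift $\delta(v)$ as in (4). Suppose $\psi^\circ$ and a scalar function $\psi$ extend holomorphically, with exponential growth, to a strip around $\mathbb R$. If*
$$h(v):=\mathbb E\psi(-\delta(v)+\sqrt vZ)=O(v^j)\quad\text{as }v\downarrow0$$
*for every $j$, then $\psi$ obeys $(\kappa,k)$.*

*Proof.* Normalize $(\psi^\circ)'(0)=1$. Choose $R>0$ so that the strip contains $|\operatorname{Im}t|\le4R$ and $|(\psi^\circ)'(y)-1|\le\frac14$ for complex $|y|\le R$. Let $\Omega=\{v\in\mathbb C:\operatorname{Re}(1/v)>\sigma\}$, a disc with $0$ on its boundary. For large $\sigma$, the shift $\delta$ is holomorphic on $\Omega$ and $|\delta|\le R$ there.

*Step 1: truncation.* Apply (5) to $\psi(y+\cdot)$. It shows that $w(y,v)=\mathbb E\psi(y+\sqrt vZ)$ extends to a bounded holomorphic function on $\{|y|<3R\}\times\Omega$. The extension satisfies $\partial_vw=\frac12\partial_y^2w$. As $v\to0$ along a ray in $\Omega$, $w(\cdot,v)$ converges boundedly to $\psi$, so its $y$-derivatives converge too.

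Cauchy's estimate in $y$ gives $|\partial_v^Nw|\le C\,(2N)!\,(2R^2)^{-N}$ for $|y|\le2R$. For $N\ge1$ define
$$w_N(y,v)=\sum_{j<N}\frac{v^j\,\psi^{(2j)}(y)}{2^jj!}.$$
Taylor's formula on the segment from $0$ to $v$, with $(2N)!/N!\le(2N)^N$, gives
$$|w(y,v)-w_N(y,v)|\le(CN|v|)^N\qquad(|y|\le2R,\ v\in\Omega).\tag{14}$$
For $|y|\le 2R$ and every complex $v$, the term of $w_N$ with index $j\ge1$ is at most $(Cj|v|)^j$ in modulus. The same statements hold for the functions $w^\circ$ and $w_N^\circ$ built from $\psi^\circ$. All constants are independent of $N$.

*Step 2: the truncated root.* By the bound on the terms and Cauchy's estimate, there is $\epsilon>0$ such that, for all $N$, all $|v|\le\epsilon/N$ and all $|y|\le R$,
$$|w_N|+|\partial_yw_N|\le C,\qquad|\partial_yw_N^\circ-1|\le\tfrac12,\qquad|w_N^\circ(0,v)|\le R/4.$$
So $y\mapsto y-w_N^\circ(y,v)$ is a contraction of the disc $|y|\le R$. Its fixed point $y_N(v)$ is holomorphic in $v$, and $|y-y_N(v)|\le2|w_N^\circ(y,v)|$ on that disc.

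Put $h_N(v)=w_N(y_N(v),v)$. This function is holomorphic and bounded by $C$ on the full disc $|v|<\epsilon/N$.

*Step 3: exponential decay.* The function $h(v)=w(-\delta(v),v)$ is bounded and holomorphic on $\Omega$. By analytic continuation, $w^\circ(-\delta(v),v)=0$ on $\Omega$. Apply (14) to $w^\circ$ and to $w$, and use Step 2. This gives
$$|h(v)-h_N(v)|\le(CN|v|)^N\qquad(v\in\Omega,\ |v|<\epsilon/N).$$
Letting $v\downarrow0$ along the real axis and using the hypothesis, we see that $h_N$ vanishes to order at least $N$ at $0$. The Schwarz lemma gives $|h_N(v)|\le C(N|v|/\epsilon)^N$.

So there is $C_1\ge1/\epsilon$ with $|h(v)|\le(C_1N|v|)^N$ in this range. Choosing $N=\lfloor1/(eC_1|v|)\rfloor$ gives $|h(v)|\le e^{-N}$ for small $v\in\Omega$. Therefore
$$|h(1/\lambda)|\le Ce^{-|\lambda|/(eC_1)}\qquad(\operatorname{Re}\lambda>\sigma).$$
By (F2), $h\equiv0$. Proposition 1(1) completes the proof. ∎

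To prove part 3, suppose $q=\infty$. Take $\psi^\circ=\psi_{1,1}$, the first coordinate of the curve at $x=1$. For each $j$, choose $P$ attaining the exponent $j$. Both $P(v)$ and $\delta(v)$ tend to $0$, and $\partial_\delta\Psi_1(1,0,0)=-A_1(1)\ne0$. The mean value theorem gives $P(v)-\delta(v)=O(v^j)$.

Hence $\Psi(x,\delta(v),v)=O(v^j)$ for every $x>0$ and every $j$. By Lemma 3, applied to each coordinate, $G$ is reflective on $(0,\infty)$. Analyticity in the estimate extends this to $\mathbb R$, as in the proof of Theorem 1(4).

Conversely, if $G$ is reflective on $\mathbb R$, then $\Delta_n^*=0$ for all $n$ by Theorem 1. Part 2 then forces $q=\infty$. ∎

### E. Proof of Proposition 2

Let $\chi(x,t)$ be $C^\infty$ with $\chi(x,0)=0$. Suppose $\chi$ and each of its partial derivatives are $O(e^{-|t|})$, uniformly in $x$. On $\mathcal U=\mathbb R$ define
$$G(u\mid\tau)=\tau-\tfrac12(u-\tau)^2-\epsilon\int_0^{\tau-u}\chi(\tau-t,t)\,dt.$$
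Then $\partial_uG=\tau-u+\epsilon\chi(u,\tau-u)$. For small $\epsilon>0$ we have $\partial_u^2G\le-\frac12$, and
$$u^\#(x)=x,\qquad g(x)=x,\qquad\psi_x(t)=t+\epsilon\chi(x,t),$$
with $\psi_x'\ge\frac12$.

For fixed $z$, the derivative of $m\mapsto V_n(m+z,m)$ is at least $1-\epsilon\int\sup_x|\partial_x\chi(x,t)|\,dt$. This exceeds $\frac12$ for small $\epsilon$. Taking the supremum over $z$ shows that $W_n$ increases from $-\infty$ to $\infty$. So $G$ is smooth and satisfies Assumption 1.

If $\chi$ is odd in $t$, then $G$ is reflective. This is the two-variable family mentioned in Section 5.1.

For the proposition, take $\chi(x,t)=\zeta(t)\sin x$. Then
$$\Psi(x,\delta,v)=-\delta+\epsilon\,(\sin x)\,\mathbb E\zeta(-\delta+\sqrt vZ),$$
which is analytic in $x$. By Lemma 1, $n\in\mathcal N_c$ exactly when $\mathbb E\zeta(\sqrt{v_n}Z)=0$.

**Part 1.** On $\operatorname{Re}\lambda>-1$ define
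$$\Lambda(\lambda)=e^{-\lambda-\sqrt{\lambda+2}}\prod_{n\in N}\frac{\lambda_n-\lambda}{\lambda_n+\lambda+2}.$$
The product converges because $\sum_{n\in N}1/\lambda_n<\infty$. It has modulus at most $1$, and its zeros are exactly the $\lambda_n$ with $n\in N$. Let
$$\xi(s)=\frac1{2\pi i}\int_{\operatorname{Re}\lambda=-1/2}e^{\lambda s}\Lambda(\lambda)\,d\lambda.$$
The function $\xi$ is real and $C^\infty$, and it and all its derivatives are $O(e^{-s/2})$. Moving the contour to the right shows that $\xi(s)=0$ for $s<1$. Fourier inversion gives $\hat\xi=\Lambda$ on $\operatorname{Re}\lambda>0$.

The function $\zeta(t)=|t|\,\xi(t^2/2)$ is therefore admissible, and
$$\int\zeta(t)e^{-\lambda t^2/2}\,dt=2\Lambda(\lambda).$$
Hence $\mathcal N_c=N$.

**Part 2.** Take $\zeta(t)=t^{2q}e^{-t^2}$, which is entire and bounded on horizontal strips. Then
$$\Psi(x,0,v)=\epsilon\,(2q-1)!!\,(\sin x)\,v^q+O(v^{q+1}),$$
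so the order is at least $q$. A polynomial attaining the exponent $q+1$ would satisfy $P(v)=O(v^{q+1})$, as we see by taking $x=\pi$. Such a polynomial fails at $x=\pi/2$. So the order is exactly $q$. ∎
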